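# THE PROBABILITY THAT A LARGE TWO-PERIOD RESOURCE OLIGOPOLY HAS A PURE SUBGAME PERFECT EQUILIBRIUM

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The facet method of Macal and Hurter searches a family of polyhedra for a subgame perfect equilibrium of a resource-constrained oligopoly. This paper asks how often there is one to find when the firms are numerous. The market has two periods, linear demand with slopes of order $1/n$, and $n$ independently drawn firms with strictly convex quadratic costs and continuously distributed resource stocks. Under sign and regularity conditions on these data, the probability that a pure subgame perfect equilibrium exists converges to $\exp(-\lambda)$. The constant $\lambda$ is given by a formula in the perfectly competitive limit and can be any non-negative number. The obstruction is a Poisson number of firms trapped on the boundary between facets. With probability tending to one, the equilibrium is unique when it exists, and three convex quadratic programs decide whether it does. When $\lambda>0$, the tolerance needed to restore existence is of exact order $n^{-4}$, and adding an earlier period that only draws down the stocks sends the probability of an exact pure equilibrium to zero.

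**Keywords:** Games, noncooperative: existence of subgame perfect equilibria. Economics: exhaustible resources, large markets. Probability: Poisson limits.

---

Macal and Hurter (1992) compute a subgame perfect equilibrium (SPE) by dividing the first-period decisions into facets, on each of which the same second-period constraints bind. Their algorithm solves an equilibrium problem on one facet and moves to a neighbor when the solution lies on a shared boundary. They illustrate it on a resource duopoly and observe that the construction extends to any number of firms. With many firms the facets become thin, which makes boundaries harder to avoid. Each firm also has less influence, which makes boundaries less important. Which effect prevails?

Capacity constraints are known to be able to destroy pure equilibria. Van den Berg, Bos, Herings, and Peters (2012) show this for a duopoly that sells fixed stocks over two periods. Murphy and Smeers (2010) meet the same difficulty in forward markets. Cai, Agarwal, and Wierman (2020) characterize it for symmetric equilibria of a forward market with any number of firms, and trace it to the incentive to exploit a rival that is close to capacity. That incentive is also at work here. On the positive side, Fudenberg and Levine (1988) relate closed-loop to open-loop equilibria in smooth games with many small players. Liu, Oudjane, and Wan (2022) obtain pure approximate equilibria, with error $O(1/n)$, in nonconvex aggregative games that are Lipschitz in the aggregate. These results do not say how often an exact equilibrium exists in a large heterogeneous market.

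Limiting probabilities of existence have been studied for games with random payoff tables. With independent continuous payoffs the number of pure equilibria is asymptotically Poisson (see Rinott and Scarsini, 2000; Pradelski and Tarbush, 2026). In a stopping game with independent types, Nutz, San Martin, and Tan (2020) show that certain mean field equilibria have a nearby $n$-player equilibrium only with probability bounded away from one. In our market the limiting equilibrium is unique and solves a convex program. The Poisson variable counts obstructions, and a single one rules out every pure equilibrium.

The two effects turn out to balance. A firm's profit has a concave kink at the output that makes its stock just begin to bind. A band of stocks of width of order $1/n$ therefore leads a firm to stop exactly at this kink, much as taxpayers bunch at a kink in a tax schedule (Saez, 2010). Among $n$ firms, a Poisson number fall in the band. Such a firm contracts when the second-period price falls but cannot expand when it rises. This puts a convex kink in the profits of rivals whose stocks bind, exactly at their proposed decisions.

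Section 1 formulates the market and its facets. Section 2 proves the limit law, the sharp tolerance, and the result for longer horizons. Section 3 draws the consequences for facet search and gives the test for existence.

## 1 FORMULATION OF THE RANDOM MARKET

### 1.1 Notation

| Symbol | Meaning |
|---|---|
| $z_i=(x_i,y_i)$ | outputs of firm $i\in\{1,\dots,n\}$ in periods one and two |
| $B_i$ | resource stock of firm $i$ |
| $\kappa_i=(c_{i1},c_{i2},d_i,e_i,h_i)$ | cost parameters of firm $i$ |
| $a=(a_1,a_2)$, $D=\operatorname{diag}(b_1,b_2)$ | fixed demand parameters, with $b_1,b_2>0$ |
| $\epsilon=b_1/n$, $\eta=b_2/n$ | demand slopes |
| $\pi=(p,q)$ | prices, $p=a_1-\epsilon\sum_j x_j$ and $q=a_2-\eta\sum_j y_j$ |
| med | median of three numbers |
| whp | with probability tending to one as $n\to\infty$ |

Throughout, $n$ is large, and $C$ is a positive constant, independent of $n$, that may change from line to line. Each $O(\cdot)$ and $o(\cdot)$ is a deterministic bound, uniform over the firms, facets, and decisions under discussion. Firm subscripts are dropped when only one firm is involved.

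### 1.2 Two-Period Formulation

Firm $i$ chooses $x_i,y_i\ge0$ with $x_i+y_i\le B_i$. Its profit in present value is $px_i+qy_i-K_i(z_i)$, where

$$K_i(x,y)=c_{i1}x+c_{i2}y+\tfrac12 d_ix^2+e_ixy+\tfrac12h_iy^2 .$$

Outputs are chosen simultaneously in each period. First-period outputs are observed before the second period begins.

**Assumption 1:** *The types $(\kappa_i,B_i)$ are independent draws from a fixed law and are known to all firms. The vector $\kappa$ lies in a compact subset of $\{dh>e^2,\ 0\le e\le h\}$. Given $\kappa$, the stock has a density $\varphi(\cdot\mid\kappa)$ that is bounded by a constant $M$ and vanishes outside $[0,M]$.* □

Time-separable costs have $e=0$. Costs that depend on cumulative extraction have $e=h$.

Fix a profile $x\in\Omega=\prod_i[0,B_i]$ and put

$$\zeta_i=q-c_{i2}-e_ix_i,\qquad \psi_i=\zeta_i-(h_i+\eta)(B_i-x_i).$$

Each firm's period-two problem is strictly concave, and its optimality conditions reduce to

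$$y_i=\operatorname{med}\{0,\ \zeta_i/(h_i+\eta),\ B_i-x_i\}. \tag{1}$$

The right side is continuous and nondecreasing in $q$. Hence $q=a_2-\eta\sum y_i$ has exactly one solution, and the period-two equilibrium is unique. From now on $y,\pi,\zeta,\psi$ are the resulting functions of $x$, and $U_i(x)$ is the resulting profit.

**Definition 2:** *A profile $x\in\Omega$ is an $r$-equilibrium if no firm can raise $U_i$ by more than $r$ by changing $x_i$. A pure SPE outcome is a $0$-equilibrium. A local equilibrium is a profile at which each $x_i$ locally maximizes $U_i(\cdot,x_{-i})$.* □

### 1.3 Facets

**Definition 3:** *Firm $i$ is idle if $\zeta_i\le0$, free if $\psi_i\le0\le\zeta_i$, and exhausted if $\psi_i\ge0$. A facet index $f$ assigns one of these statuses to each firm. The facet $\Omega_f$ is the set of profiles at which every firm has its assigned status. A facet equilibrium solution (FES) on $\Omega_f$ is a point of $\Omega_f$ from which no firm gains by a unilateral move within $\Omega_f$.* □

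These are the facet projections of Macal and Hurter. Their fourth status, in which both $y_i=0$ and the stock constraint are imposed, adds no profiles and is omitted.

Prescribing $f$ turns (1) into a nonsingular linear system. Its solution is affine in $x$, and it is the equilibrium exactly when it satisfies the inequalities of $f$. The facets are therefore closed polyhedra that cover $\Omega$, and $y$ and $q$ are continuous and piecewise affine.

Put $\omega_j=\eta/(h_j+\eta)$. Let $W^f$ be the sum of $\omega_j$ over the firms that are free in $f$, and let $V$ be the same sum with firm $i$ left out. Define

$$G_i^f=\begin{cases}\dfrac{V}{1+V}&\text{if $i$ is exhausted in $f$},\\[2mm] \dfrac{e_i}{h_i+\eta}\cdot\dfrac{V}{1+V+\omega_i}&\text{otherwise},\end{cases} \tag{2}$$

$$m_i=p-\epsilon x_i-c_{i1}-d_ix_i-e_iy_i-\psi_i^+ .$$

Both expressions in (2) lie in $[0,1]$ and are 1-Lipschitz in $V$. The first is at least as large as the second. Also $W^f\le C$.

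**Lemma 4:** *Let $x_i$ vary with the other first-period outputs fixed. On $\Omega_f$,*

$$\frac{dq}{dx_i}=\frac{\eta g_i}{1+W^f},\qquad \frac{dU_i}{dx_i}=m_i-\eta G_i^f y_i, \tag{3}$$

*where $g_i$ equals $0$, $e_i/(h_i+\eta)$, or $1$ according as $i$ is idle, free, or exhausted. Moreover $\psi_i$ is strictly increasing, and for a constant $\mu>0$,*

$$0\le \frac{dq}{dx_i}\le\eta,\qquad -1\le \frac{dy_i}{dx_i}\le0,\qquad -C\le \frac{dm_i}{dx_i}\le-2\mu .$$

*Proof:* Differentiating (1) and the demand equation gives $(1+W^f)\,dq=\eta g_i\,dx_i$. It also gives $dq=-\eta\,dy_i-V\,dq$. Therefore

$$dU_i=(p-\epsilon x_i-\partial_xK_i)\,dx_i+(q-\eta y_i-\partial_yK_i)\,dy_i-y_iV\,dq .$$

The middle term is $-\psi_i\,dx_i$ for an exhausted firm and zero otherwise. Since an idle firm has $y_i=0$, this proves (3).

For a free firm, $dy_i/dx_i=(dq/dx_i-e_i)/(h_i+\eta)\in[-g_i,0]$. In the other statuses this derivative is $0$ or $-1$. Next, $d\psi_i/dx_i\ge h_i+\eta-e_i>0$. Finally, the slope of $m_i$ is bounded. In the three statuses it is at most $-d_i$, $-(d_i-e_i^2/h_i)$, and $-(d_i+h_i-2e_i)$, respectively. These are uniformly negative by Assumption 1. □

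### 1.4 Supply Functions

For $v\in\mathbf R^2$, let $Z_i(v)$ maximize $v\cdot z-K_i(z)$ over the triangle $\{z\ge0,\ x+y\le B_i\}$, and let $X_i(v)$ be its first coordinate. Let $Z_i^\circ(v)$ be the maximizer over $z\ge0$, and let $T_i(v)$ be the sum of its coordinates. Thus $T_i$ is the total that a price taker with unlimited stock would extract.

**Lemma 5:**

*(a) $Z_i$ and $Z_i^\circ$ are Lipschitz in $(v,c_{i1},c_{i2},B_i)$ with a uniform constant. $T_i$ is nondecreasing in $v_1$, and $X_i$ is nondecreasing in $c_{i2}$.*

*(b) For any $\theta_1,\dots,\theta_n\in\mathbf R^2$, the map*

$$F(v)=D^{-1}(v-a)+\frac1n\sum_iZ_i(v-\theta_i)$$

*has a unique zero $v^*$, and $|v-v^*|\le C|F(v)|$ for every $v$. The same holds with the average replaced by $\mathbf E Z_1(v)$.*

*(c) If two output vectors $z,z'$ and their prices $\pi,\pi'$ satisfy $z_i=Z_i(\pi-\theta_i)$ and $z_i'=Z_i(\pi'-\theta_i')$ for all $i$, then $\max|z_i-z_i'|\le C\max|\theta_i-\theta_i'|$.*

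*Proof:* The maximizer is continuous in the data. It always equals the maximizer over the affine hull of one of finitely many faces, which is an affine function of the data with bounded coefficients. A continuous selection from finitely many affine functions inherits their common Lipschitz constant and any monotonicity that they share. The possible values of $\partial T/\partial v_1$ are $(h-e)/(dh-e^2)$, $1/d$, and $0$. Those of $\partial X/\partial c_2$ are $e/(dh-e^2)$, $1/(d+h-2e)$, and $0$. This proves (a).

Each $Z_i$ is the gradient of a convex function. Hence $F$ is the gradient of a function that is strongly convex with modulus $1/\max(b_1,b_2)$, which gives (b). In (c), $F(\pi)=0$ and $|F(\pi')|\le C\max|\theta_i-\theta_i'|$, so (b) and (a) apply. □

By (3), the effect of a firm on its rivals acts like a tax on its first-period output.

**Definition 6:** *Firm $i$ is stationary at $x$ under the tax $s$ if $m_i-s\le0$ when $x_i<B_i$, and $m_i-s\ge0$ when $x_i>0$.* □

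**Lemma 7:** *Put $\pi_i=(p-\epsilon x_i-s,\ q-\eta y_i)$. Firm $i$ is stationary under the tax $s$ if and only if $z_i=Z_i(\pi_i)$. In that case*

$$|\psi_i|\ge\min\{|\zeta_i|,\ |T_i(\pi_i)-B_i|/C\}, \tag{4}$$

*and if $\zeta_i>0$, then $\psi_i$ has the sign of $T_i(\pi_i)-B_i$. These conclusions also hold with $\epsilon=\eta=0$.*

*Proof:* Write $(u_1,u_2)=\pi_i-\nabla K_i(z_i)$. The equality $z_i=Z_i(\pi_i)$ means that $z_i$ maximizes $u_1x+u_2y$ over the triangle. By (1), $y_i$ maximizes $u_2y$ on $[0,B_i-x_i]$, and $u_2^+=\psi_i^+$. What remains is that $x_i$ maximize $(u_1-\psi_i^+)x=(m_i-s)x$ on $[0,B_i]$. This is stationarity.

If $\zeta\le0$, then $\psi\le\zeta$ and (4) holds. Suppose $\zeta>0$.

If $\psi\le0$, then $y>0$ and $u_2=0$, so the stock constraint has multiplier zero. Hence $z=Z^\circ(\pi_i)$ and $T(\pi_i)-B=\psi/(h+\eta)$.

If $\psi>0$, then $u_2=\psi>0$, so $z\ne Z^\circ(\pi_i)$ and $T(\pi_i)>B$. When $y=0$ we have $x=B$ and $\psi=\zeta$. When $y>0$ the multiplier is $\psi$, so $B=T(\pi_i-(\psi,\psi))$ and $T(\pi_i)-B\le C\psi$. □

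### 1.5 The Competitive Limit

Let $\bar\pi=(\bar p,\bar q)$ be the unique solution of $\bar\pi=a-D\,\mathbf EZ_1(\bar\pi)$. For each firm put

$$\bar z=(\bar x,\bar y)=Z(\bar\pi),\qquad z^\circ=(x^\circ,y^\circ)=Z^\circ(\bar\pi),\qquad \bar T=x^\circ+y^\circ,$$

$$\bar\zeta=\bar q-c_2-e\bar x,\qquad \bar\psi=\bar\zeta-h(B-\bar x),\qquad \gamma=e/h .$$

**Assumption 8:**

*(a) Almost surely on $\{x^\circ>0,\ y^\circ>0\}$, the density $\varphi(\cdot\mid\kappa)$ is continuous at $\bar T$.*

*(b) The event $\{x^\circ=0,\ \bar p=c_1+ey^\circ\}$ has probability zero.*

*(c) Either $|\bar\zeta|$ is almost surely bounded away from zero, or $c_2$ has a uniformly bounded conditional density given the rest of the type.* □

For example, Assumption 8 holds if $c_1$, $c_2$, $B$, and $(d,e,h)$ are mutually independent and the first three have continuous, compactly supported densities. Define

$$\bar W=b_2\,\mathbf E\big[h^{-1}\mathbf 1\{y^\circ>0,\ B>\bar T\}\big],\qquad \sigma=\frac{\bar W}{1+\bar W},$$

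$$\ell(\kappa)=b_2\,\sigma\,\frac{(h-e)^2}{h(dh-e^2)}\;y^\circ\,\varphi(\bar T\mid\kappa)\,\mathbf 1\{x^\circ>0\},\qquad \lambda=\mathbf E\,\ell(\kappa). \tag{5}$$

Thus $\lambda>0$ exactly when the event $\{e<h,\ x^\circ>0,\ y^\circ>0,\ \varphi(\bar T\mid\kappa)>0\}$ has positive probability.

### 1.6 Numerical Example

Let every firm have cost $(x^2+y^2)/2$, and let the stocks be uniform on $[0,4]$. Take $b_1=b_2=b$ and $a_1=a_2=1+3b/4$. At prices $(1,1)$ a firm supplies $\min\{1,B/2\}$ in each period, and the mean of this quantity is $3/4$. Hence $\bar\pi=(1,1)$, $z^\circ=(1,1)$, $\bar T=2$, and $\bar\zeta=1$. Assumption 8 holds, $\bar W=b/2$, and

$$\lambda=\frac{b^2}{4(b+2)} .$$

As $b$ varies, this takes every positive value.

In contrast, suppose cumulative extraction $u$ costs $cu+du^2/2$, and the discount factor is $\beta\in(0,1)$. Then $e=h=\beta d$, so $\lambda=0$. The period-two conditions of the duopoly solved by Macal and Hurter also have $e=h$ for both firms.

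## 2 EXISTENCE OF SUBGAME PERFECT EQUILIBRIUM SOLUTIONS

**Theorem 9:** *Let Assumptions 1 and 8 hold, and fix a non-negative sequence $r_n=o(n^{-4})$. There is an integer-valued function $N_n$ of the types that converges in distribution to a Poisson variable with mean $\lambda$, and for which the following hold whp.*

*(a) If $N_n=0$, there is exactly one local equilibrium. It is a pure SPE outcome and lies on exactly one facet.*

*(b) If $N_n\ge1$, there is no local equilibrium and no $r_n$-equilibrium.*

*(c) There is a $CN_n^2n^{-4}$-equilibrium.*

*In particular,*

$$\mathbf P(\text{a pure SPE exists})\to\exp(-\lambda).$$

*The probability that an $r$-equilibrium exists tends to $\exp(-\lambda)$ if $n^4r\to0$, and to $1$ if $n^4r\to\infty$.* □

The proof has four steps:

1. Define relaxed equilibria, which always exist and include all local equilibria.
2. Define trapped firms directly from the types, and count them.
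3. Show that the trapped firms are exactly those on a facet boundary at a relaxed equilibrium.
4. Show that one trapped firm gives another firm a profitable deviation.

### 2.1 Relaxed Equilibria

Let $\mathcal G_i(x)$ be the convex hull of the numbers $G_i^f$ over the facets containing $x$.

**Definition 10:** *Let $\rho\ge0$. A profile $x$ is $\rho$-relaxed if for each $i$ there is a profile $x^{(i)}$ with two properties. It differs from $x$ only in coordinate $i$, by at most $\rho n^{-3}$. At $x^{(i)}$, firm $i$ is stationary under a tax within $\rho/n$ of $\eta G_iy_i$, for some $G_i\in\mathcal G_i(x^{(i)})$. A relaxed equilibrium is a $0$-relaxed profile.* □

Relaxed equilibria are a version of the stationary points used for games with equilibrium constraints (Hu and Ralph, 2007). The penalty in the next proof is the device of Ekeland (1974).

**Lemma 11:** *A relaxed equilibrium exists. Every local equilibrium is a relaxed equilibrium. For $\rho>0$, every $\rho^2n^{-4}$-equilibrium is $\rho$-relaxed.*

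*Proof:* The correspondence

$$x\mapsto\prod_i\{\operatorname{med}\{0,\ x_i+m_i-\eta Gy_i,\ B_i\}:G\in\mathcal G_i(x)\}$$

has nonempty convex values in $\Omega$. Its graph is closed because the facets are closed. Kakutani's theorem gives a fixed point, which is a relaxed equilibrium.

Let $x$ be a $\rho^2n^{-4}$-equilibrium. Let $t_i$ maximize $U_i(t,x_{-i})-\rho|t-x_i|/n$ over $[0,B_i]$, and put $x^{(i)}=(t_i,x_{-i})$. Comparison with $t=x_i$ gives $|t_i-x_i|\le\rho n^{-3}$.

At $x^{(i)}$ the right derivative of $U_i$ is at most $\rho/n$, and the left derivative is at least $-\rho/n$, whenever these directions are feasible. By (3), each derivative has the form $m_i-\eta Gy_i$ with $G\in\mathcal G_i(x^{(i)})$. If both directions are feasible, some number between the two derivatives lies in $[-\rho/n,\rho/n]$. This supplies the required tax. At an endpoint, the one available derivative supplies it. For a local equilibrium, use the same argument with $\rho=0$ and $t_i=x_i$. □

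**Lemma 12:** *Let $x$ be a relaxed equilibrium at which exactly $J$ firms have $\min\{|\zeta_j|,|\psi_j|\}<n^{-3/2}$. Then $x$ is a $CJ^2n^{-4}$-equilibrium.*

*Proof:* Let firm $i$ raise its output by $u>0$, and let $f(u)$ be a facet containing the new profile. Take $n$ so large that $\eta\le\mu$. Stationarity and Lemma 4 give, for almost every $u$,

$$\frac{dU_i}{du}\le-\mu u+\eta M\max_{f:\,x\in\Omega_f}\big(G_i^f-G_i^{f(u)}\big)^+ .$$

This is negative for $u>\eta M/\mu$. For smaller $u$, the price $q$ has moved by at most $\eta^2M/\mu<n^{-3/2}$. Each rival's $\zeta_j$ and $\psi_j$ move by the same amount as $q$. Hence at most $J$ rivals have different statuses in $f$ and $f(u)$, and $V$ differs by at most $CJ/n$.

If $i$ is exhausted in $f$, it is exhausted in $f(u)$, because $\psi_i$ is strictly increasing. The properties of (2) now give $G_i^f-G_i^{f(u)}\le CJ/n$. So $dU_i/du\le-\mu u+CJn^{-2}$ wherever the derivative is positive, and integration bounds the gain by $CJ^2n^{-4}$.

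A reduction of output is treated in the same way with the signs reversed. In that case a firm exhausted in $f(u)$ is exhausted in $f$. □

### 2.2 Trapped Firms

Write

$$w(z,G)=(b_1x+b_2Gy,\ b_2y).$$

By Lemma 7, stationarity under the tax $\eta Gy_i$ means $z_i=Z_i(\pi-w(z_i,G)/n)$. Put $\bar G_i=\sigma$ if $\bar\psi_i>0$, and $\bar G_i=\gamma_i\sigma$ otherwise. Put $\bar w_i=w(\bar z_i,\bar G_i)$.

**Definition 13:** *The reference price vector $\hat\pi=(\hat p,\hat q)$ is the zero of $F$ in Lemma 5(b) with $\theta_i=\bar w_i/n$. Put*

$$L_i=T_i\big(\hat\pi-w(z_i^\circ,\sigma)/n\big),\qquad H_i=T_i\big(\hat\pi-w(z_i^\circ,\gamma_i\sigma)/n\big),$$

$$\hat\zeta_i=\hat q-c_{i2}-e_iX_i(\hat\pi-\bar w_i/n).$$

*Firm $i$ is trapped if $L_i\le B_i\le H_i$. The number of trapped firms is $N_n$.* □

Lemma 5(a) gives $L_i\le H_i$. The trapping events are dependent, and a single firm can move $\hat\pi$ by an amount comparable to $H_i-L_i$. The next proof handles this by freezing a few stocks at their thresholds.

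**Lemma 14:**

*(a) Whp, $|\hat\pi-\bar\pi|\le n^{-1/4}$.*

*(b) $N_n$ converges to a Poisson variable with mean $\lambda$, in distribution and in all moments.*

*(c) For any sequence $\delta_n\to0$, whp every firm satisfies*

$$\min\{|B_i-L_i|,\ |B_i-H_i|,\ |\hat\zeta_i|\}>\delta_n/n .$$

*Proof of (a):* We have $F(\bar\pi)=n^{-1}\sum(\bar z_i-\mathbf E\bar z_i)+O(1/n)$. Lemma 5(b) and Hoeffding's inequality give

$$\mathbf P(|\hat\pi-\bar\pi|>n^{-1/4})\le C\exp(-\sqrt n/C). \tag{6}$$

This bound remains true if the data of a fixed number of firms are altered within bounded sets.

*Proof of (b):* Fix $k$; constants may now depend on $k$. Let $\mathcal F$ be generated by all the data except $B_1,\dots,B_k$. Replace these stocks by $\bar T_1,\dots,\bar T_k$, and let $\pi',L_i',H_i'$ be the quantities of Definition 13 in the altered market. They are $\mathcal F$-measurable. So is the event $\mathcal E=\{|\pi'-\bar\pi|\le n^{-1/4}\}$, whose complement has probability $o(n^{-k})$ by (6). Lemma 5 gives

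$$|\hat\pi-\pi'|\le\frac Cn\sum_{i\le k}\Big(|B_i-\bar T_i|+\frac1n\Big). \tag{7}$$

On $\mathcal E$, the numbers $L_i,H_i,L_i',H_i'$ are therefore all within $Cn^{-1/4}$ of $\bar T_i$.

Suppose that each $B_i$, $i\le k$, is within $1/n$ of $[L_i,H_i]$ or of $[L_i',H_i']$. Then (7) improves to $|\hat\pi-\pi'|\le Cn^{-5/4}$, and corresponding endpoints differ by at most $Cn^{-5/4}$. On $\mathcal E$, the event that firms $1,\dots,k$ are all trapped is thus sandwiched between the two events

$$\{B_i\in[L_i'\pm Cn^{-5/4},\ H_i'\mp Cn^{-5/4}]\text{ for all }i\le k\}. \tag{8}$$

We next compute the widths on $\mathcal E$. They always satisfy $n(H'-L')\le Cy^\circ$, so they vanish when $y^\circ=0$. If $x^\circ,y^\circ>0$, then $T$ is affine near $\bar\pi$, and for large $n$

$$n(H'-L')=b_2\sigma(1-\gamma)\,y^\circ\,\frac{h-e}{dh-e^2}.$$

If $x^\circ=0$, Assumption 8(b) gives $\bar p<c_1+ey^\circ$ almost surely. Then $T$ does not depend on the first price near $\bar\pi$, and the width is eventually zero.

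Given $\mathcal F$, the stocks $B_1,\dots,B_k$ are independent with bounded densities. By (8), Assumption 8(a), and bounded convergence,

$$n^k\,\mathbf 1_{\mathcal E}\,\mathbf P(1,\dots,k\text{ are trapped}\mid\mathcal F)\to\prod_{i\le k}\ell(\kappa_i)\quad\text{in }L^1. \tag{9}$$

By symmetry, $\mathbf E[N_n(N_n-1)\cdots(N_n-k+1)]\to\lambda^k$ for every $k$. These are the factorial moments of the Poisson law, which is determined by its moments.

*Proof of (c):* Take $k=1$ above. On $\mathcal E$, a stock within $\delta_n/n$ of $L_1$ or $H_1$ is within $\delta_n/n+Cn^{-5/4}$ of $L_1'$ or $H_1'$. This has probability $o(1/n)$, and we sum over the firms.

If $|\bar\zeta|$ is bounded away from zero, the claim for $\hat\zeta_i$ follows from (a). Otherwise, condition on all the data except $c=c_{12}$, and display the dependence of $X_1$ on $c$. For any $v$, the map $c\mapsto c+e_1X_1(v;c)$ increases at rate at least one, by Lemma 5(a). Hence exactly one value $c^*$ makes $\bar\zeta_1=0$, and $|c-c^*|\le|\bar\zeta_1|$.

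Now let $\pi'=(p',q')$ and $\bar w_1'$ refer to the market with $c$ replaced by $c^*$. In that market $\bar y_1=0$. Lemma 5 gives

$$|\bar w_1-\bar w_1'|\le C|c-c^*|,\qquad |\hat\pi-\pi'|\le C(|c-c^*|+1/n)/n .$$

Suppose $|\pi'-\bar\pi|\le n^{-1/4}$ and $|\hat\zeta_1|\le\delta_n/n$. Then $|\bar\zeta_1|\le Cn^{-1/4}$, so $|c-c^*|\le Cn^{-1/4}$, and

$$|q'-c-e_1X_1(\pi'-\bar w_1'/n;\,c)|\le\delta_n/n+Cn^{-5/4}.$$

This confines $c$ to an interval of length $o(1/n)$ that is determined by the conditioning. Assumption 8(c) and (6) bound the probability by $o(1/n)$. Again we sum over the firms. □

### 2.3 Location of Relaxed Equilibria

Call $x$ *nearly competitive* if $z_i=Z_i(\pi)+O(1/n)$ for all $i$. Let $S$ be the set of firms with $\min\{|\bar\zeta_i|,|\bar\psi_i|\}\le n^{-1/5}$.

**Lemma 15:** *Whp, every nearly competitive profile has the following properties.*

*(a) $\pi=\hat\pi+O(1/n)$ and $z_i=\bar z_i+O(n^{-1/4})$ for all $i$.*

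*(b) If $x\in\Omega_f$, then $G_i^f=\sigma+o(1)$ when $i$ is exhausted in $f$, and $G_i^f=\gamma_i\sigma+o(1)$ otherwise. For $i\notin S$, $G_i^f=\bar G_i+o(1)$.*

*(c) Suppose also that $z_i=Z_i(\pi-w(z_i,G_i)/n)+o(1/n)$ for all $i$, where $G_i\in[0,1]$, and that $G_i=\bar G_i+o(1)$ for $i\notin S$. Then $\pi=\hat\pi+o(1/n)$.*

*Proof:* For the map $F$ that defines $\hat\pi$,

$$F(\pi)=\frac1n\sum_i\big[Z_i(\pi-\bar w_i/n)-z_i\big]. \tag{10}$$

This is $O(1/n)$, so Lemmas 5 and 14(a) give (a).

Assumption 8(c) gives $\mathbf P(\bar\zeta=0)=0$. Since $B$ has a conditional density, (4) gives $\mathbf P(\bar\psi=0)=0$. Hence $|S|=o(n)$ whp. By (a), for $i\notin S$ the numbers $\zeta_i,\psi_i$ have the signs of $\bar\zeta_i,\bar\psi_i$.

By Lemma 7, $\bar\psi<0<\bar\zeta$ holds exactly when $y^\circ>0$ and $B>\bar T$. The law of large numbers therefore gives $W^f=\bar W+o(1)$, and (b) follows from (2).

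Under the hypothesis of (c), the terms of (10) are $o(1/n)$ outside $S$ and $O(1/n)$ on $S$. So $F(\pi)=o(1/n)$, and Lemma 5(b) applies. □

**Lemma 16:** *Whp the following holds. Let $x$ be nearly competitive, with $\pi=\hat\pi+o(1/n)$. Let firm $i$ be stationary under a tax $\eta Gy_i+o(1/n)$, where $\gamma_i\sigma\le G\le\sigma$.*

*(a) $|\zeta_i|\ge n^{-3/2}$, and $\zeta_i$ has the sign of $\hat\zeta_i$.*

*(b) If $i$ is not trapped, then $|\psi_i|\ge n^{-3/2}$, and $\psi_i>0$ exactly when $\hat\zeta_i>0$ and $B_i<L_i$.*

*(c) If $i$ is trapped, then $\zeta_i>0$. Moreover, $\psi_i<0$ if $G=\sigma$, and $\psi_i>0$ if $G=\gamma_i\sigma$.*

*Proof:* By Lemma 7, $z_i=Z_i(\pi_i)$ with $\pi_i=\hat\pi-w(z_i,G)/n+o(1/n)$. The error terms below depend only on the bounds in the hypotheses. Choose $\delta_n\to0$ so slowly that $\delta_n\ge n^{-1/10}$ and each $o(1)$ or $o(1/n)$ below is $o(\delta_n)$ or $o(\delta_n/n)$, respectively. Apply Lemma 14(c) with this sequence.

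We have $\zeta_i=\hat\zeta_i+O(1/n)$, which proves (a) if $|\hat\zeta_i|>n^{-1/2}$. Otherwise $\bar\zeta_i=O(n^{-1/4})$, and so $\bar y_i\le\bar\zeta_i^+/h_i=o(1)$. Then $w(z_i,G)=\bar w_i+o(1)$, which gives $\zeta_i=\hat\zeta_i+o(1/n)$. Part (a) follows from $|\hat\zeta_i|>\delta_n/n$.

The numbers $T_i(\pi_i)$, $L_i$, and $H_i$ all equal $\bar T_i+O(n^{-1/4})$. If $|B_i-\bar T_i|>n^{-1/5}$, the firm is not trapped, and (b) follows from (a) and Lemma 7.

Otherwise, Lipschitz dependence on the stock gives $z_i=z_i^\circ+o(1)$. Therefore

$$T_i(\pi_i)=T_i\big(\hat\pi-w(z_i^\circ,G)/n\big)+o(1/n).$$

The main term lies in $[L_i,H_i]$. It equals $L_i$ when $G=\sigma$ and $H_i$ when $G=\gamma_i\sigma$. The stock is more than $\delta_n/n$ from both endpoints, so (b) again follows from (a) and Lemma 7.

For a trapped firm, $2\delta_n/n\le H_i-L_i\le Cy_i^\circ/n$. Hence $y_i=y_i^\circ+o(1)>0$, which forces $\zeta_i>0$. Lemma 7 gives the remaining assertions of (c). □

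**Proposition 17:** *Let $\rho_n\to0$. Whp, for every $\rho_n$-relaxed profile and every $i$, conclusions (a) and (b) of Lemma 16 hold at $x^{(i)}$. If $i$ is trapped, then $\psi_i=0<\zeta_i$ at $x^{(i)}$. In particular, whp every relaxed equilibrium lies on exactly $2^{N_n}$ facets, and these facets are the same for all relaxed equilibria.*

*Proof:* Prices and outputs at $x$ and at $x^{(i)}$ differ by $O(n^{-3})$. By Lemma 7, at $x$ we have $z_i=Z_i(\pi-w(z_i,G_i)/n)+o(1/n)$ for all $i$. So $x$ and every $x^{(i)}$ are nearly competitive.

Apply Lemma 15(b) at $x^{(i)}$. It shows that $G_i$ is within $o(1)$ of $[\gamma_i\sigma,\sigma]$, and that $G_i=\bar G_i+o(1)$ for $i\notin S$. Lemma 15(c) then gives $\pi=\hat\pi+o(1/n)$ at $x$, and hence at $x^{(i)}$. Thus Lemma 16 applies at $x^{(i)}$.

Let $i$ be trapped. If $\psi_i>0$, the firm is exhausted in every facet containing $x^{(i)}$. Then $G_i=\sigma+o(1)$, and Lemma 16(c) gives $\psi_i<0$, a contradiction. If $\psi_i<0$, then $G_i=\gamma_i\sigma+o(1)$, and Lemma 16(c) gives $\psi_i>0$. Hence $\psi_i=0$.

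At a relaxed equilibrium, each trapped firm is therefore both free and exhausted. Every other firm has a single status, which is determined by the types. □

### 2.4 Proof of Theorem 9

The limit law for $N_n$ is Lemma 14(b). We may assume $r_n>0$. Apply Proposition 17 with $\rho_n=n^2\sqrt{r_n}$.

*Parts (c) and (a).* A relaxed equilibrium exists by Lemma 11. By Proposition 17 it has $J=N_n$ in Lemma 12. This proves (c), and shows that it is an SPE outcome when $N_n=0$.

When $N_n=0$, all relaxed equilibria lie on one facet $f$ and on no other. Each satisfies $z_i=Z_i(\pi-w(z_i,G_i^f)/n)$. For two of them, Lemma 5(c) gives

$$\max|z_i-z_i'|\le(C/n)\max|z_i-z_i'| ,$$

so they coincide. Every local equilibrium is relaxed, which proves (a).

*Part (b).* If $\lambda=0$, then $N_n=0$ whp and there is nothing to prove. Let $\lambda>0$. With positive probability, $x^\circ,y^\circ>0$ and the density of $B$ is positive near $\bar T$. A stock slightly below $\bar T$ then gives $\bar x,\bar y>0$ by continuity, and $\bar\psi>0$ by Lemma 7. Hence whp some firm $j$ has $\bar x_j,\bar y_j,\bar\psi_j\ge1/C$.

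Let $k$ be a trapped firm. Suppose $x$ is a local equilibrium or an $r_n$-equilibrium. By Lemma 11 it is $\rho$-relaxed, with $\rho=0$ or $\rho=\rho_n$, respectively. Proposition 17 gives, at $x$,

$$|\psi_k|\le C\rho n^{-3},\qquad \zeta_k>0,\qquad |\zeta_i|\ge\tfrac12n^{-3/2}\ \text{ for all }i .$$

By Lemma 15(a), $x_j,y_j,\psi_j\ge1/C$. In particular, $j\ne k$.

Change $x_j$ by $u$, where $|u|\le n^{-2}$, and regard all quantities as functions of $u$. The change is feasible, firm $j$ stays exhausted, and $y_j(u)\ge1/C$. By (3), $q$ increases at a rate between $1/(Cn)$ and $\eta$. Consequently no $\zeta_i$ changes sign, and as $u$ increases a rival can change only from free to exhausted. Firm $k$ makes this change at a point with $|u|\le u_0=C\rho n^{-2}$.

It follows from (2) that $G_j(u)$ is nonincreasing, and that $G_j(-u)-G_j(u)\ge1/(Cn)$ for $u>u_0$. Since $y_j(-u)\ge y_j(u)$, Lemma 4 gives a constant $C_1\ge1$ such that, for almost every $u\in(0,n^{-2})$,

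$$U_j'(u)-U_j'(-u)\ge-C_1u+\frac{\mathbf 1\{u>u_0\}}{C_1n^2}.$$

Integrating from $0$ to $t\le n^{-2}$ yields

$$U_j(t)+U_j(-t)-2U_j(0)\ge\frac{t-u_0}{C_1n^2}-\frac{C_1t^2}{2}. \tag{11}$$

For a local equilibrium, $u_0=0$ and the right side is positive for all small $t>0$. This contradicts local optimality.

For an $r_n$-equilibrium, take $t=C_1^{-2}n^{-2}$. The right side of (11) is then $(\tfrac12C_1^{-3}-o(1))n^{-4}$, which exceeds $2r_n$. One of the two deviations gains more than $r_n$, a contradiction.

The last statements of the theorem follow from (a), (b), (c), and the tightness of $N_n$. □

### 2.5 Implications for Longer Horizons

Subgame perfection requires an equilibrium after every history. A firm that has an earlier opportunity to produce can move its own stock into the trapping interval.

**Theorem 18:** *Let Assumptions 1 and 8 hold with $\lambda>0$. Add one or more earlier periods in which each firm may produce any amount from its remaining stock. Suppose that outputs are observed after each period, that profits add over periods, and that earlier outputs affect the last two periods only by reducing the stocks. Then the probability that the extended game has a pure SPE tends to zero.*

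*Proof:* Let $A$ be the event that the two-period market has a pure SPE. By Theorem 9, $\mathbf P(A,\ N_n\ge1)\to0$. Since $\mathbf EN_n^2$ is bounded, symmetry gives

$$n\,\mathbf P(A,\ \text{firm 1 is trapped})=\mathbf E[N_n\mathbf 1_A]\to0. \tag{12}$$

Choose $\delta>0$ so that the events $E_i=\{\ell(\kappa_i)\ge\delta,\ B_i\ge\bar T_i+\delta\}$ have positive probability. This is possible by Assumption 8(a).

Let $A'$ be the event that the two-period market has a pure SPE for every value of $B_1$ in $(0,\bar T_1+\delta]$, with the other data unchanged. This is a semialgebraic condition that does not involve the realized $B_1$. It is therefore $\mathcal F$-measurable, in the notation of Lemma 14 with $k=1$.

On $\mathcal E$, for large $n$, a trapped firm 1 has $B_1\le\bar T_1+\delta$. By (9), the left side of (12) is thus at least $\mathbf E[\mathbf 1_{A'}\ell(\kappa_1)]-o(1)$. Hence $\mathbf P(A'\cap E_1)\to0$.

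Suppose the extended game has a pure SPE and $E_1$ occurs. Each stock in $(0,\bar T_1+\delta]$ is reached by a history in which only firm 1 produces, so $A'$ occurs. Thus the probability of a pure SPE together with $E_i$ tends to zero for $i=1$, and by symmetry for each fixed $i$.

The events $E_i$ are independent. The upper limit of the probability of a pure SPE is therefore at most $(1-\mathbf P(E_1))^k$ for every $k$. □

## 3 SOLUTION ALGORITHM

Macal and Hurter ask whether a rule for choosing the next facet can avoid cycles, and can either reach a locally maximizing FES or conclude that there is none. Theorem 9 shows that following boundaries cannot be enough.

**Corollary 19:** *Under Assumptions 1 and 8, with probability tending to $1-\exp(-\lambda)$, every FES on every facet lies in a second facet on which it is not an FES. On this event, any search that keeps moving to such a facet must revisit a facet.*

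*Proof:* The facets are finitely many closed sets covering $\Omega$. Hence a point that is an FES on every facet containing it is a local equilibrium. Conversely, an SPE outcome is an FES on every facet containing it. Apply Theorem 9(a) and (b). □

The algorithm below uses the facet to set taxes but does not confine the firms to it. A cycle then identifies the trapped firms.

### 3.1 Steps of the Algorithm

For a tax vector $s$, let $\mathrm{QP}(s)$ be the problem of maximizing

$$\sum_i\big[a\cdot z_i-K_i(z_i)-s_ix_i\big]-\frac\epsilon2\Big[\sum_ix_i^2+\Big(\sum_ix_i\Big)^2\Big]-\frac\eta2\Big[\sum_iy_i^2+\Big(\sum_iy_i\Big)^2\Big]$$

subject to $z_i\ge0$ and $x_i+y_i\le B_i$. The objective is strictly concave. It is the usual potential for an open-loop Cournot equilibrium (Slade, 1994).

**Step 1: Solve the open-loop problem.** Let $z^0$ solve $\mathrm{QP}(0)$, and let $f_0$ be any facet containing $x^0$.

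**Step 2: Update the taxes.** Given $z^t$ and $f_t$, put $s_i=\eta G_i^{f_t}y_i^t$. Let $z^{t+1}$ solve $\mathrm{QP}(s)$, and let $f_{t+1}$ be any facet containing $x^{t+1}$.

**Step 3: Compare two facets.** After two executions of Step 2, report that no pure SPE exists if $f_1\ne f_2$. Otherwise report that one exists, and repeat Step 2 to the accuracy desired.

### 3.2 Discussion of the Algorithm

**Theorem 20:** *Under Assumptions 1 and 8, whp the indices $f_1$ and $f_2$ differ exactly at the trapped firms, and $f_{t+2}=f_t$ for all $t\ge1$. The report in Step 3 is therefore correct whp. When an SPE exists, whp its outputs $z^*$ satisfy $\max_i|z_i^t-z_i^*|\le(C/n)^t$ for all $t\ge1$.*

*Proof:* The optimality conditions of $\mathrm{QP}(s)$ are $z_i=Z_i(p-\epsilon x_i-s_i,\ q-\eta y_i)$. They imply (1), and by Lemma 7 they make each firm stationary under its tax. All taxes are $O(1/n)$, so all iterates are nearly competitive, uniformly in $t$.

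Let $t\ge1$. By Lemma 15(a), the tax that produces $z^t$ is $\eta G_i^{f_{t-1}}y_i^t+o(1/n)$. Parts (b) and (c) of that lemma give $\pi^t=\hat\pi+o(1/n)$. Lemma 16 now applies at $x^t$, with $G=\sigma$ if $i$ is exhausted in $f_{t-1}$, and $G=\gamma_i\sigma$ otherwise.

A firm that is not trapped has the same status in $f_t$ as at a relaxed equilibrium. A trapped firm is free in $f_t$ if it was exhausted in $f_{t-1}$, and is exhausted in $f_t$ otherwise. This proves the assertions about the indices. Theorem 9 shows that the report is correct.

If $N_n=0$, every $f_t$ with $t\ge1$ is the facet of the SPE. Put $\Delta_t=\max_i|z_i^t-z_i^*|$. Lemma 5(c) gives $\Delta_1\le C/n$, and $\Delta_{t+1}\le(C/n)(\Delta_{t+1}+\Delta_t)$ for $t\ge1$. The bound follows after enlarging $C$. □

The guarantee is probabilistic, and the report may be wrong on exceptional instances. Outside those instances, three quadratic programs replace a search among $3^n$ facet indices. By Theorem 9(a), a separate check of global optimality is also unnecessary.

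### 3.3 Illustrative Results

Table I gives the limiting probabilities for the example of Section 1.6. They are computed from (5), not by simulation. In every row the competitive prices and outputs are the same.

**Table I. Limiting Probabilities of the Outcomes of Step 3**

| $b$ | $\lambda$ | Unique pure SPE | No pure SPE, one firm alternates | No pure SPE, several firms alternate |
|---|---|---|---|---|
| 2 | 1/4 | 0.779 | 0.195 | 0.026 |
| 4 | 2/3 | 0.513 | 0.342 | 0.144 |
| 8 | 8/5 | 0.202 | 0.323 | 0.475 |

## 4 SUMMARY AND CONCLUSIONS

We have determined the limiting probability that a large two-period resource oligopoly has a pure SPE. The result rests on the following conditions:

1) Demand is linear, with slopes of order $1/n$.
2) Costs are uniformly strictly convex quadratics with $0\le e\le h$.
3) Types are bounded, independent, and identically distributed, and stocks have bounded conditional densities.
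4) The competitive limit satisfies the regularity conditions of Assumption 8.

When $\lambda>0$, a fixed fraction of large markets have no pure SPE, and not even a local equilibrium. The unavoidable gain from deviation is of order $n^{-4}$, while a firm's profit is of order one. The failure is therefore small in economic terms, but it defeats any method that insists on an exact solution. Costs that depend only on discounted cumulative extraction have $\lambda=0$ and escape it.

We have not obtained a rate of convergence for the probability. Undiscounted cumulative costs are not strictly convex and are not covered. Theorem 18 uses subgames that may lie off the equilibrium path, so it makes no claim about solution concepts that ignore such subgames.
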